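\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Linear Quadratic Leader-follower Stochastic Differential Games: A Logarithmic Threshold for Closed-Loop Strategies against Many Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

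\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In the closed-loop Stackelberg equilibrium of Li and Shi, the leader uses a feedback, while the follower optimizes as if the leader's control were a given process. We ask when this is justified by the follower being one of many. The follower is replaced by $N$ copies with independent nondegenerate noises, who control their drifts and play an exact closed-loop Nash equilibrium. The costs satisfy standard positivity conditions, and the leader's cost depends on the followers through their averages. The leader may commit to any nonlinear, path-dependent strategy whose energy is at most $K_N$ on every path, where $K_N\to\infty$. If $K_N=o(\log N)$, the leader's value converges to the two-player Stackelberg value, and this growth condition cannot be weakened. Under two nondegeneracy conditions, a budget above an explicit multiple of $\log N$ gives the team value instead. If the $L^1$ norm of the leader's control is also limited by a slowly growing bound, we identify the limit for $K_N\sim\kappa\log N$, for all but countably many $\kappa$. It is the value of a game in which the leader chooses both controls up to an explicit time.

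\section{Introduction}

We first fix some notation. The horizon is $T>0$, and $\lambda_{\max}(M)$ is the largest eigenvalue of a symmetric matrix $M$. For a filtration $\mathbb{G}$, the space $L^2_{\mathbb{G}}$ consists of the $\mathbb{G}$-progressively measurable processes $f$, of the appropriate dimension, with $\|f\|^2:=\E\int_0^T|f|^2ds<\infty$. We write $W$ for a one-dimensional Brownian motion and $\FF^W$ for its augmented filtration. Time arguments are often suppressed.

Our starting point is the linear {\it stochastic differential equation} (SDE for short)
\begin{equation}\label{state}
dx=(Ax+B_1u+B_2v)ds+(Cx+D_2v)dW,\qquad x(0)=x_0\in\mathbb{R}^n.
\end{equation}
Here $u$ is the $\mathbb{R}^{m_1}$-valued control of the follower, and $v$ is the $\mathbb{R}^{m_2}$-valued control of the leader. The costs of the follower ($k=1$) and of the leader ($k=2$) are
\begin{equation}\label{cost}
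\begin{aligned}
J_k(u,v)&=\E\Big[\int_0^T\ell_k(s,x,u,v)ds+\la G^kx(T),x(T)\ra\Big],\\
\ell_k&=\la Q^kx,x\ra+2\la S^k_1x,u\ra+2\la S^k_2x,v\ra+\la R^k_{11}u,u\ra+2\la R^k_{12}v,u\ra+\la R^k_{22}v,v\ra .
\end{aligned}
\end{equation}
Two numbers are attached to this {\it linear quadratic} (LQ for short) game. The {\it Stackelberg value} $V_S$ is the infimum of $J_2$ over $v\in L^2_{\FF^W}$ when $u$ is the best response to the process $v$. The {\it team value} $V_{\rm team}\le V_S$ is the infimum of $J_2$ over both controls.

Yong \cite{Yong2002} treated the first problem as the optimal control of a forward-backward SDE and represented its solution by Riccati equations. Li and Shi \cite{LS} carried the notion of closed-loop solvability of Sun, Li and Yong \cite{SLY2016} over to this game. Their leader announces a feedback. Their follower, however, responds to the process which that feedback generates \cite[Definition 2.3]{LS}, and does not use the fact that he could change it by moving the state. Accordingly, a closed-loop optimal strategy in their sense has cost $V_S$ \cite[Proposition 4.1]{LS}. A follower who does use this fact leads to a different and nonclassical problem; see Papavassilopoulos and Cruz \cite{PC1979}, Ba\c{s}ar and Olsder \cite{BO1980}, Bensoussan et al.\ \cite{BCS2015} and Hern\'andez et al.\ \cite{HHHP}. L\"u et al.\ \cite{LMW} study time-consistent solutions of that problem and review its difficulties.

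There is a natural defence of the definition in \cite{LS}: the follower stands for many small agents, none of whom can influence the leader. In this paper we examine that defence. We replace the follower by $N$ copies,
\begin{equation}\label{Nstate}
dx^i=(Ax^i+B_1u^i+B_2v)ds+(Cx^i+D_2v)dW+\Sigma\,dW^i,\qquad x^i(0)=x_0,
\end{equation}
where $W^1,\dots,W^N$ are independent $n$-dimensional Brownian motions, independent of $W$. With a bar denoting the average over $i$, the costs are
\begin{equation}\label{Ncost}
\begin{aligned}
J_1^i&=\E\Big[\int_0^T\ell_1(s,x^i,u^i,v)ds+\la G^1x^i(T),x^i(T)\ra\Big],\\
J_2^N&=\E\Big[\int_0^T\ell_2(s,\bar x,\bar u,v)ds+\la G^2\bar x(T),\bar x(T)\ra\Big].
\end{aligned}
\end{equation}
All players observe $W$ and all the states. The leader commits to an arbitrary functional $v$ of this history, subject to the pathwise {\it energy} and {\it fuel} budgets
\begin{equation}\label{budget}
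\int_0^T|v|^2ds\le K_N,\qquad \int_0^T|v|\,ds\le L_N .
\end{equation}
The choice $L_N=\infty$ is allowed. The followers know this functional and play an exact Nash equilibrium in path-dependent strategies.

We assume that $\Sigma$ is invertible and that the weights satisfy the positivity condition (H2) below. The results involve a function $\theta\ge0$, defined in \eqref{theta} from the data and the follower's Riccati equation. Let $K_N\to\infty$.
\begin{enumerate}
\item[(a)] If $K_N=o(\log N)$ and $L_N=\infty$, the leader's value tends to $V_S$. The control produced by any asymptotically optimal strategy tends to the two-player Stackelberg control (Theorem \ref{energy}).
\item[(b)] If $B_1$ has full column rank, $\theta(T)\liminf K_N/\log N>1$ and $L_N=\infty$, the leader's value tends to $V_{\rm team}$. This is achieved by strategies under which the followers' equilibrium is unique (Theorems \ref{construction} and \ref{energy}).
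\item[(c)] Suppose that $B_1$ has full column rank, $K_N/\log N\to\kappa\in(0,\infty)$, and $L_N\to\infty$ with $L_N=O((\log N)^\alpha)$ for some $\alpha<1/2$. For all but countably many $\kappa$, the leader's value tends to that of the two-player game in which she also chooses the follower's control up to the time
\[
t_\kappa=\sup\{t\in[0,T]:\kappa\theta(t)>1\}\qquad(\sup\emptyset=0)
\]
(Theorem \ref{diagram}).
\end{enumerate}
Thus a large population justifies the follower's behaviour in \cite{LS} when the leader's budget is sublogarithmic. A logarithmic budget can already destroy it, although the leader has only one control, common to all followers.

Mean field limits of Stackelberg games are studied in \cite{MB2018,BHWY}, and limits of closed-loop Nash equilibria without a leader in \cite{Lacker}. The results closest to (a) are those of Fudenberg, Levine and Pesendorfer \cite{FLP} and Djete \cite{Djete}. The former show, in a discrete setting, that small players who are observed with noise become negligible. The latter proves convergence for a principal who offers path-dependent contracts to many agents. There the actions and payments lie in fixed compact sets, the equilibria are approximate, and the common payments enter separately from an agent's own state and action. In our game the followers' controls are unbounded. A follower can therefore make an event extremely unlikely at a moderate cost, and this produces the threshold. We know of no earlier result that locates it.

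Several ideas in the proofs are borrowed. The fact that few of many independent signals can be pivotal for one public outcome is the idea of \cite{FLP,AS2000}. Proposition \ref{mixing} is a version of Csisz\'ar's Pythagorean inequality \cite{Csiszar}. Rare and severe penalties, and group penalties, go back to Mirrlees \cite{Mirrlees} and Holmstr\"om \cite{Holmstrom}. The accounts in Section 4 are continuation values in the sense of Sannikov \cite{Sannikov}.

Section 2 formulates the game and its limit problems. Section 3 shows when the followers ignore the leader's feedback. Section 4 constructs the leader's strategies and proves the limit theorems. Two explicit examples are given in Section 5, and Section 6 lists what remains open.

\section{Preliminaries}

We write $R=R^1_{11}$ and $|e|_R^2=\la Re,e\ra$. The first two of the following assumptions are always in force.

\textbf{(H1)} The coefficients in \eqref{state}--\eqref{Nstate} are deterministic and continuous on $[0,T]$, and $\Sigma(s)$ is invertible for every $s$.

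\textbf{(H2)} The matrices $G^k,Q^k,R^k_{11},R^k_{22}$ are symmetric, $G^1,G^2\ge0$, $R>0$, $\ell_1\ge0$, and $\ell_2(s,x,u,v)\ge\delta_0|v|^2$ for some $\delta_0>0$.

\textbf{(H3)} $B_1(s)$ has full column rank for every $s$.

The initial state $x_0$ is fixed. Constants $c$ may change from line to line. Unless stated otherwise, they depend only on $T$, $x_0$ and the coefficients.

Let us recall the solution of the follower's problem in the two-player game. By \cite[Chapter 6, Theorem 7.2]{YZ}, the Riccati equation
\[
\dot P^1+P^1A+A^\top P^1+C^\top P^1C+Q^1-(P^1B_1+S_1^{1\top})R^{-1}(B_1^\top P^1+S^1_1)=0,\qquad P^1(T)=G^1,
\]
has a unique solution on $[0,T]$, and $P^1\ge0$. Put
\begin{gather*}
\Theta=-R^{-1}(B_1^\top P^1+S^1_1),\qquad \hat A=A+B_1\Theta,\qquad \hat B=B_2-B_1R^{-1}R^1_{12},\qquad \Gamma=\Sigma^{-1}B_1,\\
F=B_2^\top P^1+D_2^\top P^1C+S^1_2+R_{12}^{1\top}\Theta,\qquad M=R^1_{22}-R_{12}^{1\top}R^{-1}R^1_{12}+D_2^\top P^1D_2 .
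\end{gather*}
Then $M\ge0$ by (H2). We define the continuous functions
\begin{equation}\label{theta}
\gamma(t)=\tfrac12\lambda_{\max}\big(\Gamma R^{-1}\Gamma^\top\big)(t),\qquad \mu(t)=\max_{t\le s\le T}\lambda_{\max}(M(s)),\qquad \theta(t)=\gamma(t)\mu(t).
\end{equation}
In the proofs, $\mu(t)$ is the cost which a short burst of unit energy after time $t$ can impose on each follower. The number $\gamma(t)$ is the relative entropy which a follower can generate at time $t$ per unit of cost.

For $v\in L^2_{\FF^W}$, let $(\eta,\zeta)$ solve the {\it backward SDE} (BSDE for short)
\begin{equation}\label{bsde}
d\eta=-(\hat A^\top\eta+C^\top\zeta+F^\top v)ds+\zeta\,dW,\qquad\eta(T)=0.
\end{equation}
The formula
\begin{equation}\label{response}
u=\Theta x-R^{-1}(R^1_{12}v+B_1^\top\eta)+e
\end{equation}
defines a bijection $e\mapsto u$ of $L^2_{\FF^W}$. By \cite[Theorem 3.1]{LS}, the best response to $v$ corresponds to $e=0$. Let $\cJ(v,e)=J_2(u,v)$, and set
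\begin{equation}\label{Vt}
\cV(t)=\inf\big\{\cJ(v,e):\ v,e\in L^2_{\FF^W},\ e=0\text{ on }(t,T]\big\}.
\end{equation}
This is the value when the leader chooses both controls up to time $t$ and the follower responds optimally afterwards. The function $\cV$ is nonincreasing, with $\cV(0)=V_S$ and $\cV(T)=V_{\rm team}$. By (H2), $\cJ(\cdot,0)$ is uniformly convex, so it has a unique minimizer $v^*$. Whenever the leader has a closed-loop optimal strategy in the sense of \cite{LS}, its outcome is $v^*$.

We now formulate the game with $N$ followers in the weak sense. Let $(W,y^1,\dots,y^N)$ be a $(1+nN)$-dimensional Brownian motion under a probability $\PP^0$, with augmented natural filtration $\FF=\{\cF_s\}$.

\begin{mydef}\label{strategies}
For $0<K<\infty$ and $0<L\le\infty$, the set $\mathcal U_N(K,L)$ of {\it closed-loop strategies of the leader} consists of all $\FF$-progressive $v$ with $\int_0^T|v|^2ds\le K$ and $\int_0^T|v|ds\le L$ a.s. Given such a $v$, let
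\begin{equation}\label{xy}
dx^i=(Ax^i+B_2v)ds+(Cx^i+D_2v)dW+\Sigma\,dy^i,\qquad x^i(0)=x_0 .
\end{equation}
A {\it closed-loop strategy of follower $i$} is an $\FF$-progressive $u^i$ such that $|u^i|/(1+|x^i|+|v|)$ is bounded. The bound may depend on the strategy and on $N$. A profile $\bu=(u^1,\dots,u^N)$ determines the probability $\PP^{\bu}$ whose density with respect to $\PP^0$ is the stochastic exponential of $\sum_i\int\la\Gamma u^i,dy^i\ra$. The costs \eqref{Ncost} are computed under $\PP^{\bu}$.
\end{mydef}

This exponential is a martingale. Indeed, stop it when $\sum_i\int|u^i|^2ds$ reaches $k$. Under the stopped measures, Gronwall's inequality bounds the expectation of this stopped integral uniformly in $k$. The stopped densities thus have bounded entropy and are uniformly integrable.

Hence all the measures $\PP^\bu$ are equivalent. Under $\PP^\bu$, the processes $W$ and $W^i=y^i-\int\Gamma u^ids$ form an $\FF$-Brownian motion with the martingale representation property. Equation \eqref{Nstate} holds, and $\sup_s|x^i(s)|$ has moments of all orders. By \eqref{xy}, $y^i$ can be computed from $W$, $x^i$ and the past of $v$. Conversely, every nonanticipative feedback of $(W,x^1,\dots,x^N)$ which respects the budgets, and for which \eqref{xy} is strongly solvable, defines a strategy. When one follower deviates, $v$ and the other $u^j$ remain the same functionals of the path, so they react to the deviation.

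\textbf{Problem (SLQ)$^N_f$}. Given $v$, find the set ${\rm NE}(v)$ of profiles in which no follower can lower his cost by changing his own strategy. Profiles which agree $ds\times d\PP^0$-a.e.\ are identified.

\textbf{Problem (SLQ)$^N_l$}. Determine
\begin{align*}
\underline V_N(K,L)&=\inf\{J_2^N:\ v\in\mathcal U_N(K,L),\ \bu\in{\rm NE}(v)\},\\
\overline V_N(K,L)&=\inf\{J_2^N:\ v\in\mathcal U_N(K,L),\ {\rm NE}(v)=\{\bu\}\}.
\end{align*}
The leader's value under any rule for selecting equilibria lies between these two numbers. A statement about $V_N$ will mean the same statement about both.

Fix $v$ and $\bu$, and put $w^i=u^i-\Theta x^i+R^{-1}R^1_{12}v$. Then
\begin{equation}\label{xw}
dx^i=(\hat Ax^i+B_1w^i+\hat Bv)ds+(Cx^i+D_2v)dW+\Sigma\,dW^i .
\end{equation}
It\^o's formula for $\la P^1x^i,x^i\ra$ gives
\begin{equation}\label{Jf}
J_1^i=j_0+\E\int_0^Tf^ids,\qquad f^i=|w^i|_R^2+2\la Fx^i,v\ra+\la Mv,v\ra,
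\end{equation}
where $j_0=\la P^1(0)x_0,x_0\ra+\int_0^T\tr(\Sigma^\top P^1\Sigma)ds$. Under $\PP^\bu$, the analogue of \eqref{bsde} is
\begin{equation}\label{Nbsde}
d\eta=-(\hat A^\top\eta+C^\top\zeta+F^\top v)ds+\zeta\,dW+\sum_{j=1}^N\zeta^jdW^j,\qquad\eta(T)=0.
\end{equation}
We set
\[
e^i=w^i+R^{-1}B_1^\top\eta .
\]
Thus $(x^i,u^i,e^i)$ satisfies \eqref{response}, and $e^i$ is the departure of follower $i$ from the response prescribed in \cite{LS}.

We extend $\cJ$ to pairs in $L^2_\FF$, under $\PP^\bu$, by using \eqref{Nbsde} in place of \eqref{bsde} and keeping \eqref{state} and \eqref{response}.

\begin{mypro}\label{average}
The function $\cJ^{1/2}$ is Lipschitz on $L^2_\FF\times L^2_\FF$ with constant $c$, and
\[
\big|(J_2^N)^{1/2}-\cJ(v,\bar e)^{1/2}\big|\le cN^{-1/2}.
\]
If $v',e'\in L^2_\FF$ and $e'=0$ on $(t,T]$, then $\cJ(v',e')\ge\cV(t)$. Moreover, $\cJ(v',0)\ge V_S+\delta_0\|v'-v^*\|^2$.
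\end{mypro}

\begin{proof}
The square root of the leader's cost is a seminorm of $(x,u,v,x(T))$. The average $\bar x$ solves the equation associated with $(v,\bar e)$, with the extra noise $N^{-1}\sum_i\Sigma\,dW^i$. The first two assertions therefore follow from the usual $L^2$ estimates for linear SDEs and BSDEs, whose constants do not depend on $N$.

Now condition on $\cF^W_T$. Since $W$ is an $\FF$-Brownian motion, this maps $L^2_\FF$ into $L^2_{\FF^W}$. It commutes with integration against $ds$ and $dW$, and it annihilates integrals against $dW^j$. Hence the conditional expectation of $(x,u,\eta,\zeta)$ solves \eqref{state}, \eqref{bsde} and \eqref{response} for the conditional expectation of $(v',e')$. Jensen's inequality gives $\cJ(v',e')\ge\cV(t)$. In particular, $v^*$ minimizes the quadratic functional $\cJ(\cdot,0)$ on $L^2_\FF$. The last assertion follows from (H2).
\end{proof}

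\section{LQ problem of the followers}

In this section $v\in\mathcal U_N(K,L)$ and a profile $\bu$ are given. We write $\PP=\PP^\bu$ and $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. Replacing $K$ by $K\vee1$, and then $L$ by $(L\wedge\sqrt{TK})\vee1$, we may assume that
\[
K\ge1,\qquad 1\le L\le c\sqrt K .
\]
If follower $i$ changes to a strategy $\tilde u^i$, we denote the new measure by $\QQ$, and the new versions of $w^i,f^i,J_1^i$ by $\tilde w^i,\tilde f^i,\tilde J_1^i$. We put
\[
\Delta=\tilde u^i-u^i=\tilde w^i-w^i,\qquad h=\Gamma\Delta .
\]
Under $\QQ$, the process $W^i$ has drift $h$, while $W$ and the other $W^j$ have no drift. The solution of \eqref{Nbsde} is always the one computed under $\PP$.

We introduce three processes which are common to all followers:
\begin{equation}\label{g}
\begin{gathered}
g=\la Mv,v\ra+2\la\hat B^\top\eta+D_2^\top\zeta,v\ra-\la R^{-1}B_1^\top\eta,B_1^\top\eta\ra,\\
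\chi(s)=\E_s\int_s^Tg\,dr,\qquad\psi(s)=\E_s\int_0^T(|v|^2+|\eta|^2)dr .
\end{gathered}
\end{equation}
Let $z^j$ and $q^j$ be the integrands of $\chi$ and $\psi$ against $W^j$. We measure the influence of follower $j$ by
\[
\iota_j=|\zeta^j|^2+|z^j|^2+|q^j|^2 .
\]
Finally, put $\Psi^i=2\la\eta,x^i\ra+\chi$, and note that $\Psi^i(T)=0$.

\begin{mypro}\label{identity}
For every stopping time $\tau\le T$,
\begin{equation}\label{bounds}
\begin{gathered}
|\eta|\le cL,\qquad \E_\tau\int_\tau^T\Big(|\zeta|^2+\sum_j|\zeta^j|^2\Big)ds\le cL^2,\\
-cL\sqrt K\le\chi\le cK,\qquad\sum_j\E\int_0^T\iota_j\,ds\le cK^2 .
\end{gathered}
\end{equation}
For every deviation of follower $i$, the process
\begin{equation}\label{locmart}
\Psi^i+\int_0^\cdot\big(\tilde f^i-|\tilde w^i+R^{-1}B_1^\top\eta|_R^2-r^i\big)ds,\qquad r^i=2\tr(\Sigma^\top\zeta^i)+\la2\zeta^{i\top}x^i+z^i,h\ra,
\end{equation}
is a $\QQ$-local martingale. In particular, for $t\in[0,T]$,
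\begin{equation}\label{onpath}
\E\int_t^Tf^ids=\E\Psi^i(t)+\E\int_t^T\big(|e^i|_R^2+2\tr(\Sigma^\top\zeta^i)\big)ds .
\end{equation}
\end{mypro}

\begin{proof}
Let $\Phi(\cdot,s)$ solve $d\Phi=\hat A\Phi\,dr+C\Phi\,dW$ with $\Phi(s,s)=I$. Then
\[
\eta(s)=\E_s\int_s^T\Phi(r,s)^\top F(r)^\top v(r)dr,\qquad \E_s\sup_r|\Phi(r,s)|\le c,
\]
so $|\eta|\le cL$. It\^o's formula for $|\eta|^2$ gives the second bound. Consequently $\E_s\int_s^T|\zeta||v|dr\le cL\sqrt K$, and the bounds on $\chi$ follow because $M\ge0$. Similarly, $\E(\int_0^T|g|ds)^2\le cK^2$ and $0\le\psi\le cK$. It\^o's isometry now gives the last bound.

By \eqref{xw} and \eqref{Nbsde}, the drift of $\Psi^i$ under $\QQ$ is
\begin{multline*}
2\la\eta,\hat Ax^i+B_1\tilde w^i+\hat Bv\ra-2\la x^i,\hat A^\top\eta+C^\top\zeta+F^\top v-\zeta^ih\ra\\
+2\la\zeta,Cx^i+D_2v\ra+2\tr(\Sigma^\top\zeta^i)-g+\la z^i,h\ra .
\end{multline*}
Adding $\tilde f^i$, we obtain $|\tilde w^i+R^{-1}B_1^\top\eta|_R^2+r^i$. If $\tilde u^i=u^i$, the process \eqref{locmart} is dominated by an integrable random variable. This proves \eqref{onpath}.
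\end{proof}

The leader's strategy is arbitrary, so a follower's cost need not be convex in his control. Nevertheless, in equilibrium every deviation raises his cost by a definite amount.

\begin{mypro}\label{mixing}
If $\bu\in{\rm NE}(v)$, then every deviation of follower $i$ satisfies
\[
\tilde J_1^i-J_1^i\ge\E^\QQ\int_0^T|\Delta|_R^2\,ds .
\]
\end{mypro}

\begin{proof}
Let $\mathcal E$ be the density process of $\QQ$ with respect to $\PP$, so that $d\mathcal E=\mathcal E\la h,dW^i\ra$. For $\varepsilon\in(0,1)$, put
\[
\mathcal E^\varepsilon=1-\varepsilon+\varepsilon\mathcal E,\qquad \pi=\varepsilon\mathcal E/\mathcal E^\varepsilon\in(0,1).
\]
Then $d\mathcal E^\varepsilon=\mathcal E^\varepsilon\la\pi h,dW^i\ra$. Thus $u^i+\pi\Delta$ is a strategy, and it induces the measure $(1-\varepsilon)\PP+\varepsilon\QQ$. As functionals of the path, $x^i$ and $v$ do not depend on the profile. The integrand in \eqref{Jf} for this strategy is therefore
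\[
(1-\pi)f^i+\pi\tilde f^i-\pi(1-\pi)|\Delta|_R^2 .
\]
Since $(1-\pi)\mathcal E^\varepsilon=1-\varepsilon$ and $\pi\mathcal E^\varepsilon=\varepsilon\mathcal E$, its cost equals
\[
(1-\varepsilon)J_1^i+\varepsilon\tilde J_1^i-\varepsilon\,\E^\QQ\int_0^T(1-\pi)|\Delta|_R^2\,ds .
\]
This is at least $J_1^i$. Subtract $J_1^i$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Then $\pi\downarrow0$, and monotone convergence gives the result.
\end{proof}

\begin{mypro}\label{moments}
{\rm(i)} If $\tilde w^i=0$ on $(\tau,T]$ for a stopping time $\tau$, then
\begin{equation}\label{guarantee}
\E^\QQ_\tau\int_\tau^T\tilde f^ids\le\one_{\{\tau<T\}}\Big(\mu(\tau)K+cL\big(\sqrt K+|x^i(\tau)|\big)\Big).
\end{equation}
{\rm(ii)} Let $\bu\in{\rm NE}(v)$ and $X^i=\sup_s|x^i(s)|$. For every $p\ge1$,
\[
\E\Big[(X^i)^{2p}+\Big(\int_0^T|w^i|^2ds\Big)^p\Big]\le c_pK^p .
\]
\end{mypro}

\begin{proof}
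(i) By \eqref{xw}, $\E^\QQ_\tau\sup_{s\ge\tau}|x^i(s)|\le c(\sqrt K+|x^i(\tau)|)$. Insert this and the two budgets into $\tilde f^i=2\la Fx^i,v\ra+\la Mv,v\ra$.

(ii) On any event in $\cF_\tau$, follower $i$ may switch to $\tilde w^i=0$ after $\tau$. Hence $\E_\tau\int_\tau^Tf^ids$ is at most the right-hand side of \eqref{guarantee}. Since $M\ge0$ and $L\le c\sqrt K$, we get
\[
\E_\tau\int_\tau^T|w^i|^2ds\le c\,\E_\tau\big[K+\sqrt KX^i\big].
\]
We use the Garsia--Neveu lemma \cite[Theorem VI.99]{DM}: if $a$ is continuous, adapted and increasing, $a_0=0$, and $\E_\tau[a_T-a_\tau]\le\E_\tau Y$ for all stopping times $\tau$, then $\|a_T\|_{L^p}\le p\|Y\|_{L^p}$. Together with the moment estimate for \eqref{xw}, it yields
\[
\|X^i\|_{L^{2p}}^2\le c_p\Big(K+\Big\|\int_0^T|w^i|^2ds\Big\|_{L^p}\Big)\le c_p\big(K+\sqrt K\|X^i\|_{L^{2p}}\big).
\]
The norm $\|X^i\|_{L^{2p}}$ is finite, so both claimed bounds follow.
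\end{proof}

We come to the main result on the followers. It applies to every equilibrium, symmetric or not.

\begin{mythm}\label{negligible}
Let (H1)--(H2) hold and $t\in[0,T]$. For each large $N$, let $v_N\in\mathcal U_N(K_N,L_N)$ and $\bu_N\in{\rm NE}(v_N)$. Put $\kappa=\limsup K_N/\log N$, and assume one of the following:
\begin{enumerate}
\item[\rm(I)] $t=0$, $\kappa=0$ and $\sup_N\|v_N\|<\infty$;
\item[\rm(II)] $\kappa<\infty$, $\kappa\theta<1$ on $[t,T]$, and $L_N=O((\log N)^\alpha)$ for some $\alpha\in[0,1/2)$.
\end{enumerate}
Then
\[
\lim_{N\to\infty}\frac1N\sum_{i=1}^N\E\int_t^T|e^i|^2ds=0 .
\]
\end{mythm}

\begin{proof}
Write $\Lambda=\log N$ and drop the index $N$. Constants may now depend on the bounds in (I) or (II). All terms $o(1)$ are uniform in $i$. After the normalization at the start of this section, in both cases
\[
K\le(\kappa+o(1))\Lambda,\qquad L^2=o(\Lambda).
\]
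Choose $\varepsilon\in(0,1)$ so small that the function $k=(\kappa\mu+2\varepsilon)/(1-\varepsilon)$ satisfies $k\gamma\le1$ on $[t,T]$.

{\it Step 1. A deviation.} Let
\[
\tau=\tau_i=\inf\Big\{s\ge t:\int_t^s\iota_i\,dr\ge\Lambda^{-4}\Big\}\wedge T .
\]
By \eqref{bounds} and Markov's inequality,
\begin{equation}\label{rare}
\sum_{i=1}^N\PP(\tau_i<T)\le c\Lambda^6 .
\end{equation}
Follower $i$ deviates to
\[
\tilde w^i=w^i\ \text{ on }[0,t],\qquad\tilde w^i=-R^{-1}B_1^\top\eta\ \text{ on }(t,\tau],\qquad\tilde w^i=0\ \text{ on }(\tau,T].
\]
This is a strategy because $\eta$ is bounded. We have $\QQ=\PP$ on $\cF_t$, and $|\tilde w^i|\le cL$ after $t$. Proposition \ref{moments}(ii) and \eqref{xw} therefore give
\begin{equation}\label{Qmoments}
\E^\QQ(X^i)^{2p}\le c_pK^p,\qquad\tilde J_1^i\le cK .
\end{equation}
Put $\mathcal D=\E^\QQ\int_t^T|\Delta|_R^2ds$. Since $J_1^i\ge0$, Proposition \ref{mixing} shows that $\mathcal D\le cK$. Hence also $\E^\QQ\int_t^T|h|^2ds\le cK$.

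{\it Step 2. Comparison of the costs.} By the definition of $\tau$ and the Cauchy--Schwarz inequality,
\[
\E^\QQ\int_t^\tau|r^i|ds\le c\Lambda^{-2}\Big(1+\big(\E^\QQ[1+(X^i)^2]\big)^{1/2}\Big(\E^\QQ\int_t^T|h|^2ds\Big)^{1/2}\Big)\le c\Lambda^{-2}K=o(1).
\]
On $[t,\tau]$, the increments of \eqref{locmart} are thus dominated by a $\QQ$-integrable variable, and the squared term vanishes. It follows that
\[
\E^\QQ\int_t^\tau\tilde f^ids=\E\Psi^i(t)-\E^\QQ\Psi^i(\tau)+o(1).
\]
By \eqref{bounds}, $-\Psi^i(\tau)\le c\one_{\{\tau<T\}}L(\sqrt K+|x^i(\tau)|)$. We add the expectation of \eqref{guarantee}, subtract \eqref{onpath}, and apply Proposition \ref{mixing}. With a fixed constant $c_1$, this gives
\begin{equation}\label{compare}
\begin{aligned}
\mathcal D+\E\int_t^T|e^i|_R^2ds\le{}&\E^\QQ\Big[\one_{\{\tau<T\}}\Big(\mu(\tau)K+c_1L\sqrt K+c_1L|x^i(\tau)|\Big)\Big]\\
&+c\Big(\E\int_0^T\iota_i\,ds\Big)^{1/2}+o(1).
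\end{aligned}
\end{equation}

{\it Step 3. Large states.} For $p\ge1$,
\begin{equation}\label{tail}
\E^\QQ\Big[c_1L|x^i(\tau)|\one_{\{c_1L|x^i(\tau)|>\varepsilon\Lambda\}}\Big]\le\frac{(c_1L)^{2p}\,\E^\QQ|x^i(\tau)|^{2p}}{(\varepsilon\Lambda)^{2p-1}} .
\end{equation}
In case (II), the right-hand side is $O(\Lambda^{1-p(1-2\alpha)})$ by \eqref{Qmoments}. This is $o(1)$ for large $p$.

In case (I), take $p=1$. The BSDE estimate gives $\psi(0)\le c\|v\|^2\le c$. Since $t=0$ and $\psi$ is bounded,
\begin{align*}
\E^\QQ|x^i(\tau)|^2&\le c\Big(1+\E^\QQ\int_0^\tau(|v|^2+|\eta|^2)ds\Big)\le c\big(1+\E^\QQ\psi(\tau)\big)\\
&=c\Big(1+\psi(0)+\E^\QQ\int_0^\tau\la q^i,h\ra ds\Big)\le c\big(1+\Lambda^{-2}\sqrt K\big)\le c .
\end{align*}
So \eqref{tail} is $O(L^2/\Lambda)=o(1)$ in this case as well.

Since $L\sqrt K=o(\Lambda)$, for large $N$ the first term on the right of \eqref{compare} is at most
\begin{equation}\label{mainterm}
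\Lambda\,\E^\QQ\big[\one_{\{\tau<T\}}(\kappa\mu(\tau)+2\varepsilon)\big]+o(1)=(1-\varepsilon)\Lambda\,\E^\QQ\big[\one_{\{\tau<T\}}k(\tau)\big]+o(1).
\end{equation}

{\it Step 4. The entropy estimate.} For $s\in[t,T]$, let $E_s=\{\tau\le s,\ \tau<T\}\in\cF_s$. The relative entropy of $\QQ$ with respect to $\PP$ on $\cF_s$ is $\frac12\E^\QQ\int_t^s|h|^2dr$. For a bounded $\cF_s$-measurable $Y$, the expectation $\E^\QQ Y$ is at most this entropy plus $\log\E\exp Y$. The choice $Y=(1-\varepsilon)\Lambda\one_{E_s}$ gives
\[
(1-\varepsilon)\Lambda\,\QQ(E_s)\le\frac12\E^\QQ\int_t^s|h|^2dr+N^{1-\varepsilon}\PP(\tau<T).
\]
The function $k$ is positive, continuous and nonincreasing. So there is a finite measure $\nu$ on $[t,T]$ with $\nu([s,T])=k(s)$. We integrate the last inequality against $\nu$ and use
\[
\tfrac12k|h|^2\le k\gamma|\Delta|_R^2\le|\Delta|_R^2 .
\]
The result is
\[
(1-\varepsilon)\Lambda\,\E^\QQ\big[\one_{\{\tau<T\}}k(\tau)\big]\le\mathcal D+k(t)N^{1-\varepsilon}\PP(\tau<T).
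\]
Combine this with \eqref{compare} and \eqref{mainterm}, cancel the finite number $\mathcal D$, and average over $i$. By \eqref{bounds} and \eqref{rare},
\[
\frac1N\sum_{i=1}^N\E\int_t^T|e^i|_R^2ds\le c\Lambda^6N^{-\varepsilon}+c\Lambda N^{-1/2}+o(1)\to0 .\qedhere
\]
\end{proof}

\section{LQ problem of the leader}

We start with strategies which do not react to the followers.

\begin{mypro}\label{openloop}
If $v^\circ$ is bounded and $\FF^W$-progressive, then ${\rm NE}(v^\circ)$ is a singleton, and the corresponding cost $J_2^N$ tends to $\cJ(v^\circ,0)$. Consequently, $\limsup\overline V_N(K_N,L_N)\le V_S$ whenever $K_N,L_N\to\infty$.
\end{mypro}

\begin{proof}
For every profile, \eqref{Nbsde} is solved by the solution $(\eta^\circ,\zeta^\circ)$ of \eqref{bsde}, with $\zeta^j=0$. By \eqref{Jf} and \eqref{onpath}, $J_1^i$ equals $\E\int_0^T|e^i|_R^2ds$ plus a number independent of the profile. The choice $e^i=0$ is a strategy, since $\eta^\circ$ is bounded. So this is the unique equilibrium. Now apply Proposition \ref{average} and the density of bounded processes in $L^2_{\FF^W}$.
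\end{proof}

The next theorem shows that the constant in Theorem \ref{negligible}(II) is exact. The leader keeps a record of a debt for each follower. She cannot collect it, since her control is common to all of them. Instead she makes the followers work it off, one after another, under the threat of a common sanction.

\begin{mythm}\label{construction}
Let (H1)--(H3) hold, $t\in(0,T]$, $\kappa\in(0,\infty)$ and $\kappa\theta(t)>1$. Let $\varepsilon>0$ and $0<\delta_N\to0$. There is a constant $c$ such that, for all large $N$, the leader has a strategy $v$ with
\begin{equation}\label{size}
\int_0^T|v|^2ds\le\kappa\log N,\qquad\int_0^T|v|ds\le c\big(1+\sqrt{\delta_N\log N}\big),\qquad|v|\le c\sqrt{\delta_N^{-1}\log N},
\end{equation}
for which ${\rm NE}(v)$ is a singleton and $J_2^N\le\cV(t)+\varepsilon$.
\end{mythm}

\begin{proof}
By density, there are $t_1\in(0,t)$ and bounded $\FF^W$-progressive processes $v^\circ,e^\circ$ such that $e^\circ=0$ on $(t_1,T]$ and $\cJ(v^\circ,e^\circ)\le\cV(t)+\varepsilon/2$. We may move $t_1$ closer to $t$. By continuity, we can then choose times $t_1<t_2\le t_3<T$, unit vectors $\omega,\omega'$, and positive numbers $\gamma_0,\mu_0,\beta$ such that
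\begin{equation}\label{choices}
\tfrac12\la\Gamma R^{-1}\Gamma^\top\omega',\omega'\ra\ge\gamma_0\ \text{ on }[t_1,t_2],\qquad\la M(t_3)\omega,\omega\ra>\mu_0,\qquad\gamma_0^{-1}<\beta<\kappa\mu_0 .
\end{equation}
Put
\[
H=\kappa\mu_0\log N,\qquad \bar U=\beta\log N,
\]
and fix a number $b\ge1$. Constants may depend on the choices above, but not on $b$ or $N$. We take $N$ large, depending on $b$.

{\it Step 1. A sanction which costs each follower exactly $H$.} For a deterministic function $\varphi$, let
\[
-\dot\eta^\varphi=\hat A^\top\eta^\varphi+F^\top\varphi,\qquad\eta^\varphi(T)=0 .
\]
Divide $(t_3,t_3+\delta_N]$ into $n+1$ equal intervals. The functions which are constant multiples of $\omega$ on each interval, and zero elsewhere, form a space of dimension $n+1$. So one of them satisfies $\eta^\varphi(t_3)=0$ and $\int_0^T|\varphi|^2ds=1$. For this function,
\[
\eta^\varphi=0\ \text{ on }[0,t_3],\qquad\int_0^T|\varphi|ds\le\sqrt{\delta_N},\qquad|\eta^\varphi|\le c\sqrt{\delta_N},\qquad|\varphi|\le\sqrt{(n+1)/\delta_N}.
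\]

Let $a$ be a bounded $\cF_{t_3}$-measurable random variable, and let $v=v^\circ+a\varphi$. For every profile, the solution of \eqref{Nbsde} is
\[
\eta=\eta^\circ+a\eta^\varphi,\qquad\zeta=\zeta^\circ,\qquad\zeta^j=0 .
\]
The process $g$ in \eqref{g} therefore has the form $g^\circ+2ag_1+a^2g_2$. Here $g^\circ$ and $g_1$ are $\FF^W$-progressive, $g_2$ is deterministic, and $g_1=g_2=0$ on $[0,t_3]$. By the estimates on $\varphi$, and by \eqref{bounds} applied to $v^\circ$,
\[
\bar g_2:=\int_0^Tg_2\,ds=\la M(t_3)\omega,\omega\ra+o(1),\qquad\bar g_1:=\E_{t_3}\int_0^Tg_1\,ds\ \text{ satisfies }\ |\bar g_1|\le c .
\]
The variable $\bar g_1$ does not depend on the profile. Let $a^*$ be the positive root of $\bar g_2a^2+2\bar g_1a=H$. Then $(a^*)^2\le H/\bar g_2+c\sqrt H$.

We shall define an event $\mathcal S\in\cF_{t_2}$ and use the strategy
\[
v=v^\circ+\one_{\mathcal S}\,a^*\varphi .
\]
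The bounds \eqref{size} hold for large $N$, by the second inequality in \eqref{choices}. By \eqref{Jf} and \eqref{onpath}, every profile satisfies
\begin{equation}\label{fine}
J_1^i={\rm const}+\E\int_0^T|e^i|_R^2ds+H\,\PP^\bu(\mathcal S).
\end{equation}
Here and below, ``const'' does not depend on the profile. Since $\eta$ is bounded and independent of the profile, we may regard $e^i$ as the strategy of follower $i$. Every bounded progressive $e^i$ is allowed.

{\it Step 2. Accounts.} On $[0,t_2]$ we have $v=v^\circ$, whatever $\mathcal S$ is. On this interval the leader can compute
\[
\xi^i=y^i-\int_0^\cdot\Gamma\big(\Theta x^i-R^{-1}(R^1_{12}v^\circ+B_1^\top\eta^\circ)\big)ds,\qquad\text{which satisfies}\qquad d\xi^i=\Gamma e^ids+dW^i .
\]
An {\it account} of follower $i$ is specified by a time interval, an initial value, an upper barrier and a bounded progressive process $Z$. Its {\it recommendation} is $\hat e=-\frac12R^{-1}\Gamma^\top Z$, and its balance evolves by
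\[
dY=-|\hat e|_R^2ds+\la Z,d\xi^i-\Gamma\hat e\,ds\ra .
\]
As soon as $Y$ hits zero or the upper barrier, $Z$ and $\hat e$ are set to zero. Since $\Gamma^\top Z=-2R\hat e$, every profile satisfies
\begin{equation}\label{account}
dY+|e^i|_R^2ds=|e^i-\hat e|_R^2ds+\la Z,dW^i\ra .
\end{equation}
Each follower has two accounts.

The {\it debt account} $Y^i$ runs on $[0,t_1]$. It starts at $b$, has barrier $2b$, and uses $Z=-2\Gamma(\Gamma^\top\Gamma)^{-1}Re^\circ$. This is well defined by (H3). The recommendation is $e^\circ$ until absorption. If it is followed, then $\E\sup_s|Y^i(s)-b|^2\le c$, so absorption has probability at most $c/b^2$.

Next, divide $(t_1,t_2]$ into $N$ equal intervals $I_i=(s_{i-1},s_i]$. The {\it test account} $U^i$ runs on the middle third of $I_i$. It starts at $8b$, has barrier $\bar U>8b$, and uses $Z=\sigma_N\omega'$ for a constant $\sigma_N$. Denote its final balance by $U^i_{\rm end}$.

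Suppose that the recommendation of the test account is followed. Then $U^i$ is a function of the increments of $W^i$ on that middle third. So $\rho_i=\E U^i_{\rm end}$ is a fixed number, and it is also the conditional mean given the past. Before absorption, $|\hat e|_R^2\ge\gamma_0\sigma_N^2/2$ by \eqref{choices}. Hence $\exp(\gamma_0U^i)$ is a supermartingale, and the upper barrier is hit with probability at most $\exp(\gamma_0(8b-\bar U))$. By \eqref{account}, the expected value of $\int|\hat e|_R^2ds$ is at most $8b$. The probability of no absorption is therefore at most $48b/(\gamma_0\sigma_N^2|I_i|)$. We choose $\sigma_N$ so that this is at most $\exp(-\gamma_0\bar U)$. Then
\begin{equation}\label{rho}
0\le\rho_i\le\rho:=2\bar U\exp\big(\gamma_0(8b-\bar U)\big),\qquad N\rho\to0,
\end{equation}
where the limit holds because $\gamma_0\beta>1$.

{\it Step 3. The event $\mathcal S$.} Put
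\[
p=2\rho/H,\qquad\pi_i=(1-p)^{i-1},\qquad H_i=H(1-p)^{N-i}.
\]
We have $Np\to0$, and $\bar U/H$ is a constant smaller than one. So, for large $N$ and all $i$,
\begin{equation}\label{probok}
\pi_i\ge\tfrac12,\qquad H_i\ge H/2,\qquad\rho\le4b,\qquad p+\bar U/H_i\le1 .
\end{equation}
The leader plays rounds $1,\dots,N$ on the intervals $I_1,\dots,I_N$, and stops at the first {\it alarm}. Let $\mathcal P_i$ be the event that rounds $1,\dots,i-1$ produce no alarm. On $\mathcal P_i$, round $i$ goes as follows.
\begin{itemize}
\item In the first third of $I_i$, follower $i$ is selected with probability $Y^i(t_1)/\big(\pi_i(8b-\rho_i)\big)$.
\item If he is selected, his test account is run in the middle third, and $\Xi_i=U^i_{\rm end}-\rho_i$. Otherwise $\Xi_i=0$.
\item In the last third, an alarm is raised with probability $p+\Xi_i/H_i$.
\end{itemize}
Both probabilities lie in $[0,1]$ by \eqref{rho} and \eqref{probok}. Each lottery is drawn from the increment of $W$ over the third in question, which is independent of the past under every $\PP^\bu$. Outside $\mathcal P_i$, follower $i$ is not selected and $\Xi_i=0$. We let $\mathcal S$ be the event that an alarm is raised.

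For every profile,
\[
\PP^\bu(\mathcal P_{j+1})=(1-p)\PP^\bu(\mathcal P_j)-\E\Xi_j/H_j .
\]
Multiply by $H_j$, use $(1-p)H_j=H_{j-1}$, and sum over $j$. This gives
\begin{equation}\label{additive}
H\,\PP^\bu(\mathcal S)=H\big(1-(1-p)^N\big)+\sum_{j=1}^N\E\Xi_j .
\end{equation}

{\it Step 4. Existence and uniqueness of the equilibrium.} Let $\hat e^i$ be the recommendation of the debt account on $[0,t_1]$, that of the test account while it is run, and zero at all other times. It is a bounded functional of the path. We say that follower $i$ {\it complies} on an interval if $e^i=\hat e^i$ there, $ds\times d\PP^0$-a.e. This property does not depend on the other followers' strategies.

The probability that follower $i$ is selected, multiplied by $8b-\rho_i$, equals $\E[\one_{\mathcal P_i}Y^i(t_1)]/\pi_i$. Apply \eqref{account} to both accounts, and use \eqref{fine} and \eqref{additive}. For every profile we obtain
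\begin{equation}\label{decoupled}
J_1^i={\rm const}+\E\int_0^T|e^i-\hat e^i|_R^2ds+\E O_i^N,
\end{equation}
where, for $0\le k\le N$,
\[
O_i^k=Y^i(t_1)\Big(\frac{\one_{\mathcal P_{i\wedge(k+1)}}}{\pi_{i\wedge(k+1)}}-1\Big)+\sum_{j\le k,\ j\ne i}\Xi_j .
\]
The variable $O_i^k$ is $\cF_{s_k}$-measurable. Also $O_i^0=0$ and $O_i^i=O_i^{i-1}$.

If follower $j$ complies on $I_j$, then $\E_{s_{j-1}}\Xi_j=0$ and $\E_{s_{j-1}}\one_{\mathcal P_{j+1}}=(1-p)\one_{\mathcal P_j}$. In that case $\E O_i^j=\E O_i^{j-1}$. Therefore
\begin{equation}\label{tower}
\E O_i^N=\E O_i^k\quad\text{whenever every follower $j>k$ with $j\ne i$ complies on $I_j$.}
\end{equation}
Taking $k=0$, we see from \eqref{decoupled} that compliance by everybody on $[0,T]$ is an equilibrium.

Conversely, let $\bu$ be an equilibrium. Suppose that every follower $j>i$ complies on $I_j$; this is vacuous for $i=N$. By \eqref{tower}, $\E O_i^N=\E O_i^{i-1}$ for every strategy of follower $i$. If he switches to compliance after $s_{i-1}$, this term is unchanged, and so is the part of the integral in \eqref{decoupled} over $[0,s_{i-1}]$. The rest of the integral becomes zero. So he already complies on $I_i$. By downward induction, every follower $i$ complies on $I_i$. Now \eqref{tower} with $k=0$ and \eqref{decoupled} force $e^i=\hat e^i$ on $[0,T]$.

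{\it Step 5. The leader's cost.} In the equilibrium, $\PP^\bu(\mathcal S)\le Np$ by \eqref{additive}. Hence
\[
\|v-v^\circ\|^2\le cHNp=2cN\rho\to0 .
\]
On $[0,t_1]$, $e^i=e^\circ$ unless the debt account is absorbed. After $t_1$, the processes $e^i$ have disjoint supports, and each has expected energy at most $cb$. Thus
\[
\|\bar e-e^\circ\|^2\le c/b^2+cb/N .
\]
Proposition \ref{average} gives $\limsup_N(J_2^N)^{1/2}\le\cJ(v^\circ,e^\circ)^{1/2}+c/b$. It remains to take $b$ large.
\end{proof}

We can now state the limit theorems. In the first one, only the energy is constrained.

\begin{mythm}\label{energy}
Let (H1)--(H2) hold and $K_N\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $K_N=o(\log N)$, then $V_N(K_N,\infty)\to V_S$. Moreover, if $v_N\in\mathcal U_N(K_N,\infty)$ and $\bu_N\in{\rm NE}(v_N)$ satisfy $J_2^N-\underline V_N(K_N,\infty)\to0$, then
\[
\|v_N-v^*\|^2+\frac1N\sum_{i=1}^N\|e^i\|^2\to0 .
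\]
\item[\rm(ii)] If (H3) holds, $M(T)\ne0$ and $\liminf K_N/\log N>1/\theta(T)$, then $V_N(K_N,\infty)\to V_{\rm team}$.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) Proposition \ref{openloop} gives $\limsup\overline V_N\le V_S$. Let $(v_N,\bu_N)$ be as in the statement; such a sequence exists. Since $\delta_0\|v_N\|^2\le J_2^N$, Theorem \ref{negligible}(I) applies. Thus $N^{-1}\sum_i\|e^i\|^2\to0$, and so $\|\bar e\|\to0$. By Proposition \ref{average},
\[
J_2^N=\cJ(v_N,0)+o(1)\ge V_S+\delta_0\|v_N-v^*\|^2+o(1).
\]
Both assertions follow.

(ii) Proposition \ref{average} with $t=T$ gives $\liminf\underline V_N\ge V_{\rm team}$, for any budgets. For the upper bound, apply Theorem \ref{construction} with $t=T$ and a number $\kappa$ strictly between $1/\theta(T)$ and $\liminf K_N/\log N$.
\end{proof}

\begin{Remark}
Suppose instead that the leader's control is restricted to a ball of radius $r_N\to\infty$. If $r_N=o(\sqrt{\log N})$, the proof of (i) applies with $K_N=Tr_N^2$, and the value tends to $V_S$. If $r_N/\sqrt{\log N}\to\infty$, (H3) holds and $M(T)\ne0$, the value tends to $V_{\rm team}$. To see this, take $\delta_N=\sqrt{\log N}/r_N$ in \eqref{size}.
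\end{Remark}

The second theorem describes the critical scale.

\begin{mythm}\label{diagram}
Let (H1)--(H3) hold. Suppose that $K_N/\log N\to\kappa\in(0,\infty)$, $L_N\to\infty$, and $L_N=O((\log N)^\alpha)$ for some $\alpha<1/2$. Let $t\in[0,T]$.
\begin{enumerate}
\item[\rm(i)] If $t=T$, or if $\kappa\theta<1$ on $[t,T]$, then $\liminf\underline V_N(K_N,L_N)\ge\cV(t)$.
\item[\rm(ii)] If $t=0$, or if $\kappa\theta(t)>1$, then $\limsup\overline V_N(K_N,L_N)\le\cV(t)$.
\end{enumerate}
In particular, the limit is $V_S$ if $\kappa\max\theta<1$, and $V_{\rm team}$ if $\kappa\theta(T)>1$. For every $\kappa$ outside a countable set which depends only on the data,
\[
\lim_{N\to\infty}V_N(K_N,L_N)=\cV(t_\kappa),\qquad t_\kappa=\sup\{t\in[0,T]:\kappa\theta(t)>1\},
\]
with the convention $\sup\emptyset=0$.
\end{mythm}

\begin{proof}
Assertion (ii) follows from Proposition \ref{openloop} if $t=0$. Otherwise, apply Theorem \ref{construction} with a slightly smaller $\kappa$ and with $\delta_N=1/\log N$. The fuel in \eqref{size} is then bounded.

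For (i), take any sequence of strategies and equilibria. We have $\|\bar e\one_{(t,T]}\|\to0$, trivially if $t=T$ and by Theorem \ref{negligible}(II) otherwise. Proposition \ref{average} gives
\[
(J_2^N)^{1/2}\ge\cJ(v_N,\bar e\one_{[0,t]})^{1/2}-o(1)\ge\cV(t)^{1/2}-o(1).
\]

For the last assertion, let $t'_\kappa=\sup\{t:\kappa\theta(t)\ge1\}$. Then $t_\kappa\le t'_\kappa\le t_{\kappa'}$ for all $\kappa'>\kappa$. So $t_\kappa=t'_\kappa$ except at the jumps of the monotone function $\kappa\mapsto t_\kappa$. We exclude these jumps. We also exclude the numbers $1/\theta(t)$, where $t$ is $0$, $T$, or a jump of the monotone function $\cV$. The excluded set is countable.

Let $\kappa$ lie outside it. If $t_\kappa=0$, then $\kappa\theta<1$ on $[0,T]$. If $t_\kappa=T$, then $\kappa\theta(T)>1$. In both cases (i) and (ii) apply with $t=t_\kappa$. If $0<t_\kappa<T$, then $\kappa\theta(t_\kappa)=1$, so $\cV$ is continuous at $t_\kappa$. We apply (i) with $t\downarrow t_\kappa$, and (ii) along a sequence $t\uparrow t_\kappa$ on which $\kappa\theta(t)>1$.
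\end{proof}

\section{Examples}

The first example exhibits a jump of the limit value. It also shows that the growth condition in Theorem \ref{energy}(i) is optimal.

\begin{Example}\label{ex1}
Let $n=m_1=m_2=1$, $T=1$, $x_0\ne0$, and let $\Sigma,r>0$ be constants. Consider
\begin{gather*}
dx^i=(u^i+v)ds+\Sigma\,dW^i,\\
J_1^i=\E\int_0^1\big(|u^i|^2+r|v|^2\big)ds,\qquad J_2^N=\E\Big[|\bar x(1)|^2+\int_0^1\big(|\bar u|^2+|v|^2\big)ds\Big].
\end{gather*}
Here $P^1=0$, $\eta=0$, $M=r$ and $\theta=r/(2\Sigma^2)$. In \eqref{Vt} we have $u=e$, and the Cauchy--Schwarz inequality gives
\[
x_0^2\le(2+t)\Big(|x(1)|^2+\int_0^t|u|^2ds+\int_0^1|v|^2ds\Big).
\]
Equality holds for $v=-x_0/(2+t)$ and $u=v\one_{[0,t]}$. Hence
\[
\cV(t)=\frac{x_0^2}{2+t},\qquad V_S=\frac{x_0^2}2,\qquad V_{\rm team}=\frac{x_0^2}3 .
\]
Under the budgets of Theorem \ref{diagram}, the limit value is $x_0^2/2$ for $\kappa<2\Sigma^2/r$, and $x_0^2/3$ for $\kappa>2\Sigma^2/r$. The weight $r$ has no effect on the two-player equilibrium, yet it sets the threshold.

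Now let $K_N$ be any sequence with $\limsup K_N/\log N>0$. For large $r$, Theorem \ref{construction} shows that $V_N(K_N,\infty)\to x_0^2/3$ along a subsequence. Thus, among sequences $K_N\to\infty$, the convergence $V_N(K_N,\infty)\to V_S$ holds for every game satisfying (H1)--(H2) if and only if $K_N=o(\log N)$.
\end{Example}

In the second example, the limit moves continuously from $V_S$ to $V_{\rm team}$.

\begin{Example}
In Example \ref{ex1}, take $r=1$ and let the noise grow with time, $\Sigma(s)^2=(1+s)/2$. The function $\cV$ is unchanged, and $\theta(s)=1/(1+s)$. Under the budgets of Theorem \ref{diagram}, its assertions (i) and (ii) give
\[
\lim_{N\to\infty}V_N(K_N,L_N)=
\begin{cases}
x_0^2/2,&0<\kappa\le1,\\
x_0^2/(1+\kappa),&1\le\kappa\le2,\\
x_0^2/3,&\kappa\ge2 .
\end{cases}
\]
\end{Example}

\section{Concluding remarks}

Under (H1)--(H2), the two-player outcome of \cite{Yong2002,LS} is the limit of fully strategic closed-loop games with many followers when the leader's energy tends to infinity and is $o(\log N)$. At the scale $\log N$, the quantity $\kappa\theta(t)$ decides up to what time the leader can direct the followers' average control (Theorem \ref{diagram}).

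Three questions are not settled here. First, the lower bound at the critical scale uses the fuel budget. With the energy budget alone and $0<\kappa\le1/\theta(T)$, Theorem \ref{construction} still gives upper bounds, but we have not identified the limit. Second, \cite{LS} allows a term $D_1u$ in the diffusion. Such a term would reveal $D_1u^i$ through the covariation of $x^i$ and $W$, so different strategies could induce singular laws, and Section 3 does not apply. Third, the tests in Theorem \ref{construction} cost the followers an effort which disappears from the average control. If the leader's cost included the individual efforts, she would pay for these tests, and our upper bounds above the threshold would not apply.

\end{document}
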